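\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\frobip}[2]{\langle #1,#2\rangle_{\mathrm F}}
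\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Wone}{W_1}
\newcommand{\Zspace}{\mathsf{Z}}

\title{The Attainable Rates of Stationary Gaussian Approximation\\ for Constant-Stepsize SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constant-stepsize SGD with bounded additive noise from a uniformly ergodic Markov chain, the scaled invariant law is within $O(\sqrt\alpha)$ of its Gaussian limit in 1-Wasserstein distance, and this is sharp in the worst case. We determine how far the bound can be improved for each strongly convex objective that is smooth near its minimizer. At every finite order, the only obstruction is that the stationary mean gradient vanishes. This identity gives an explicit lower bound for all noises. Every asymptotic error $c\alpha^{q/2}$ with integer $q\ge1$ that respects the bound is realized by a stepsize-independent noise, which can be given a prescribed marginal and made independent over any prescribed number of consecutive steps. For an even objective, finite-state noise therefore reaches every polynomial rate. The same characterization holds for non-Gaussian targets. In the other direction, the exponent for a quadratic objective and a fixed marginal is at most linear in the mixing time, and independent scalar noise never beats $\alpha^2$.
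\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be strongly convex with minimizer $x_\star$, and let $H=\nabla^2f(x_\star)$. We study the stochastic gradient descent (SGD) recursion
\begin{equation}
X_{k+1}=X_k-\alpha\nabla f(X_k)+\alpha\xi(Z_k),
\label{eq:sgd}
\end{equation}
driven by a centered function $\xi$ of a Markov chain $(Z_k)$ whose transitions do not depend on the iterates. Let $X_\alpha$ be the stationary iterate and put $Y_\alpha=(X_\alpha-x_\star)/\sqrt\alpha$. As $\alpha\downarrow0$, the law of $Y_\alpha$ tends to $\gamma=\cN(0,\Sigma)$, where
\begin{equation}
H\Sigma+\Sigma H=\Sigma_M,
\qquad
\Sigma_M=\sum_{\ell\in\mathbb Z}\E[\xi(Z_0)\xi(Z_\ell)^\top].
\label{eq:lyapunov}
\end{equation}
For bounded noise and a uniformly ergodic chain, \citet{Seo2026} proves
\begin{equation}
\Wone(\Law(Y_\alpha),\gamma)\le C\sqrt\alpha.
\label{eq:seo}
\end{equation}
That paper also gives a symmetric, uncorrelated four-state noise for which temporal dependence alone creates an error of this order.

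Dependence that can create an error might also cancel one, including the error caused by a nonquadratic objective. We ask how small the left side of \eqref{eq:seo} can be for a given $f$, when the noise ranges over the same class and may not depend on $\alpha$. One obstruction is immediate. Taking stationary expectations in \eqref{eq:sgd} gives the \emph{balance identity}
\begin{equation}
\E\nabla f(X_\alpha)=0,
\label{eq:balance}
\end{equation}
which the Gaussian $\cN(x_\star,\alpha\Sigma)$ need not satisfy.

\paragraph{Main contribution.}
We show that, to every finite order, \eqref{eq:balance} is the only obstruction. Theorem~\ref{thm:main} lists, for each objective, exactly the pairs $(q,c)$ for which some noise has error asymptotic to $c\alpha^{q/2}$. In particular, it identifies the best exponent and the best constant. Theorem~\ref{thm:target} gives the corresponding result for every target of Laplace type, such as a Gibbs law. Theorem~\ref{thm:finite} supplies further lower bounds, which relate high order to dependence and long memory.

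\paragraph{Proof architecture.}
Up to a given order in $\sqrt\alpha$, the invariant law is determined by \eqref{eq:balance} and finitely many cumulant coefficients. To prescribe these coefficients, we cut an independent sequence into long words and slightly tilt the law of each word. When time is measured in units of $n$ steps, a correction of order $\alpha^{s/2}$ is divided by $n^{s/2}$. Both the target corrections and the nonlinearity of $f$ then disappear as $n\to\infty$. It remains to solve a local problem for an Ornstein--Uhlenbeck process. There the map from tilts to cumulants has an invertible triangular Jacobian, and Brouwer's theorem gives an exact solution for large finite $n$.

\paragraph{Related work.}
The Gaussian limit is classical \citep{Pflug1986}. The bound \eqref{eq:seo} removes a logarithm from \citet{WangEtAl2026}, and \citet{ZhangXie2026} obtain the same rate in $W_2$ for multiplicative Markov noise. The balance identity underlies the bias expansions of \citet{DieuleveutDurmusBach2020} and the relations of \citet{Yaida2019}; see \citet{HuoEtAl2024} for the bias under Markovian noise. In Langevin simulation, \citet{LeimkuhlerMatthews2013} gain one order by correlating adjacent increments, and \citet{AbdulleEtAl2014} reach any order by modifying the drift. Appendix~\ref{app:related} compares these results with ours and credits the tools we borrow.

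\section{Problem setup and main results}
\label{sec:setup}
Norms of vectors are Euclidean, and $\frobip{\cdot}{\cdot}$ is the Frobenius inner product. We write $\nu(h)=\int h\dd\nu$ and $\Wone(\nu,\nu')=\sup_{\Lip(h)\le1}|\nu(h)-\nu'(h)|$. The symbol $\gamma$ also denotes the Gaussian density. Multi-indices $a\in\mathbb N_0^d$ have length $|a|$, and $e_1,\dots,e_d$ are the unit multi-indices. Asymptotic statements refer to $\alpha\downarrow0$ with everything else fixed.

\paragraph{Objective assumptions.}
As in \citet{Seo2026}, $f$ is $C^2$, its Hessian is Lipschitz, and $mI\preceq\nabla^2f\preceq LI$ for some $0<m\le L$. We add one assumption: $f$ is $C^\infty$ in a neighborhood of $x_\star$.

\paragraph{Markovian noise assumptions.}
A \emph{noise} consists of a Markov kernel $P$ on a Polish space $\Zspace$, with invariant law $\pi$, and a measurable $\xi:\Zspace\to\R^d$ such that
\begin{equation}
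\sup_z\norm{P^k(z,\cdot)-\pi}_{\mathrm{TV}}\le C_Z\rho^k,
\qquad \pi(\xi)=0,
\qquad \sup_z\norm{\xi(z)}\le b,
\qquad \Sigma_M\succ0,
\label{eq:noise}
\end{equation}
for some $C_Z,b<\infty$ and $\rho<1$. This is exactly the class of \citet{Seo2026}. The \emph{mixing time} $\tau$ is the least $k\ge1$ for which the first supremum is at most $1/4$.

Fix $S\succ0$ and let $\fN_S$ be the set of noises with $\Sigma_M=S$. They all have the same limit $\gamma=\cN(0,\Sigma)$. Let $\mu$ be any centered, compactly supported law with covariance $S$, and let $n_0\ge1$ be any integer. We write $\fN_S(\mu,n_0)$ for the set of noises in $\fN_S$ such that, at stationarity,
\[
(\xi(Z_1),\dots,\xi(Z_{n_0}))\sim\mu^{\otimes n_0}.
\]

\paragraph{Rates.}
For an integer $q\ge1$ and $c>0$, a noise has \emph{type} $(q,c)$, and \emph{order} $q$, if
\[
\Wone(\Law(Y_\alpha),\gamma)=c\,\alpha^{q/2}+O(\alpha^{(q+1)/2}).
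\]
It has \emph{infinite order} if this distance is $O(\alpha^K)$ for every $K$. With $\Delta_\Sigma=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$, define
\begin{equation}
j_\star=\inf\{j\ge1:\Delta_\Sigma^j\nabla f(x_\star)\ne0\},
\qquad q_\star=2j_\star-1,
\qquad c_\star=\frac{\norm{H^{-1}\Delta_\Sigma^{j_\star}\nabla f(x_\star)}}{2^{j_\star}\,j_\star!}.
\label{eq:star}
\end{equation}
If the set is empty, then $q_\star=\infty$ and $c_\star$ is not used.

\begin{theorem}[The attainable rates and constants]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every noise in $\fN_S$ has a type or has infinite order. Infinite order requires $q_\star=\infty$, and every type $(q,c)$ satisfies
\begin{equation}
q<q_\star,
\qquad\text{or}\qquad
q=q_\star\ \text{ and }\ c\ge c_\star.
\label{eq:allowed}
\end{equation}
\item[(b)] Conversely, every integer $q\ge1$ and $c>0$ satisfying \eqref{eq:allowed} form the type of a noise in $\fN_S(\mu,n_0)$. If $\mu$ has finite support, its state space can be taken finite.
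\end{enumerate}
\end{theorem}

For a generic objective $q_\star=1$. Then no noise improves the exponent in \eqref{eq:seo}, and the least asymptotic constant is $\frac12\norm{H^{-1}\Delta_\Sigma\nabla f(x_\star)}$. In dimension one, if the first nonzero odd derivative at $x_\star$ is $f^{(2j+1)}$, the best rate is exactly $\alpha^{j-1/2}$. If $f$ is even about $x_\star$, then $q_\star=\infty$. For example, with $f(x)=x^2+\cos x$, every type is realized by a finite-state noise with values $\pm1$.

Next we replace the Gaussian by other targets. A \emph{Laplace family} is a family of probability laws
\[
\nu_\alpha(\mathrm dx)\propto e^{-U(x,\alpha)/\alpha}\mathbf 1_{\mathsf B}(x)\dd x,
\]
where $\mathsf B$ is a closed ball centered at $x_\star$ and $U$ is $C^\infty$ near $\mathsf B\times\{0\}$. We require that $x_\star$ is the unique minimizer of $U(\cdot,0)$ on $\mathsf B$ and that $\nabla_x^2U(x_\star,0)=\Sigma^{-1}$. The \emph{imbalance} of the family is $\beta_\alpha=\norm{H^{-1}\nu_\alpha(\nabla f)}$.

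\begin{theorem}[Balance is the only constraint]
\label{thm:target}
Let $(\nu_\alpha)$ be a Laplace family and let $K\ge1$ be an integer. Every noise in $\fN_S$ satisfies
\[
\Wone(\Law(X_\alpha),\nu_\alpha)\ge(1-O(\sqrt\alpha))\,\beta_\alpha-O(\alpha^K).
\]
Some noise in $\fN_S(\mu,n_0)$, finite-state if $\mu$ has finite support, satisfies
\[
\Wone(\Law(X_\alpha),\nu_\alpha)\le(1+O(\sqrt\alpha))\,\beta_\alpha+O(\alpha^K).
\]
\end{theorem}

For instance, take $S=I$ and $U=2f$. Integration by parts shows that $\beta_\alpha$ is exponentially small, as is the effect of restricting to $\mathsf B$. Thus, for every $f$ and $K$, a finite-state noise with values in $\{-1,1\}^d$ makes plain SGD sample the Gibbs law proportional to $e^{-2f/\alpha}$ with error $O(\alpha^K)$.

\begin{theorem}[Lower bounds beyond balance]
\label{thm:finite}
\leavevmode
\begin{enumerate}
\item[(a)] If $f$ is quadratic, every noise has finite order $q\le C\tau$. The constant $C$ depends only on $H$ and the law of $\xi(Z_0)$.
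\item[(b)] If $f$ is real-analytic on $\R^d$, every finite-state noise has finite order.
\item[(c)] If the variables $\xi(Z_k)$ are independent and $\Sigma_M$ is a multiple of $H$, then the order is at most $4$. Order $4$ occurs for $d=1$.
\end{enumerate}
\end{theorem}

The proportionality in (c) is automatic when $d=1$, so the rates beyond $\alpha^2$ in Theorem~\ref{thm:main} are then due to temporal dependence. Theorem~\ref{thm:finite} is proved in Appendix~\ref{app:lower}.

The list of types is complete for every objective. We do not decide whether infinite order can occur when $q_\star=\infty$ outside the cases of Theorem~\ref{thm:finite}. The noises we construct depend on $f$ and on the required order, and we give no upper bound on their mixing times.

\section{Stationary expansion and prescribed cumulants}
\label{sec:tools}
From now on, $x_\star=0$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, which costs no generality. Write $\eps=\sqrt\alpha$ and $F=\nabla f$, and let $F_j$ be the homogeneous part of degree $j$ in the Taylor series of $F$. The scaled recursion is
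\begin{equation}
Y_{k+1}=Y_k-\eps F(\eps Y_k)+\eps\xi(Z_k).
\label{eq:scaled}
\end{equation}

Let $\cP_s$ be the span of the monomials $y^a$ with $|a|\le s$ and $|a|\equiv s\pmod2$. A family of laws $(\nu_\eps)$ is \emph{regular} if there are $Q_s\in\cP_{s+2}$, $s\ge1$, such that the polynomials defined by $\sum_{s\ge0}\eps^sp_s=\exp(\sum_{s\ge1}\eps^sQ_s)$ satisfy
\begin{equation}
\nu_\eps(h)=\sum_{s=0}^K\eps^s\gamma(p_sh)+O(\eps^{K+1})
\qquad\text{for every }K.
\label{eq:regular}
\end{equation}
Here \eqref{eq:regular} must hold uniformly over $1$-Lipschitz $h$, and also for each polynomial $h$. Taking $h=1$ shows that $\gamma(p_s)=0$ for $s\ge1$.

\begin{proposition}[Form of the stationary expansion]
\label{prop:regular}
For every noise, the family $\Law(Y_\alpha)$ is regular, with $\gamma$ given by \eqref{eq:lyapunov}.
\end{proposition}

For a regular family, view $\log\nu_\eps(e^{\ip{t}{y}})$ as a formal power series in $t$. Its coefficients are polynomials in the moments, so they have asymptotic expansions in $\eps$. Put
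\[
s(a,l)=|a|-2+2l,
\qquad
\cI_K=\{(a,l)\in\mathbb N_0^d\times\mathbb N_0:\ |a|\ge2,\ s(a,l)\le K\},
\]
and let $\kappa_{a,l}$ be the coefficient of $t^a\eps^{s(a,l)}$. We call these numbers the \emph{cumulant coefficients}. Let $\kappa^\circ$ denote those of $\gamma$. Then $\sum_{|a|=2}\kappa^\circ_{a,0}t^a=\frac12t^\top\Sigma t$, and $\kappa^\circ_{a,l}=0$ whenever $s(a,l)\ge1$. The next proposition is the main construction of the paper.

\begin{proposition}[Noise with prescribed cumulants]
\label{prop:realize}
Let $K\ge1$, and let $\kappa\in\R^{\cI_K}$ agree with $\kappa^\circ$ at the indices with $s(a,l)=0$. There is a noise in $\fN_S(\mu,n_0)$ for which the cumulant coefficients of $\Law(Y_\alpha)$ indexed by $\cI_K$ equal $\kappa$. It is finite-state if $\mu$ has finite support.
\end{proposition}

The two propositions are proved in Appendices~\ref{app:expansion} and~\ref{app:construction}. To compare regular families, define
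\[
F_\eps(y)=\eps^{-1}F(\eps y),
\qquad
\He_a=(-1)^{|a|}\gamma^{-1}\partial^a\gamma,
\qquad
\norm{p}_\gamma=\sup_{\Lip(h)\le1}|\gamma(ph)|.
\]
The last expression is a norm on the polynomials with $\gamma(p)=0$.

\begin{lemma}[First difference of two regular families]
\label{lem:compare}
Let $(\nu_\eps)$ and $(\nu'_\eps)$ be regular with the same $\gamma$. Let $s\ge1$, and suppose $p_r=p'_r$ for all $r<s$. Put $p=p_s-p'_s$ and $v=\gamma(yp)\in\R^d$. Then
\begin{align}
\Wone(\nu_\eps,\nu'_\eps)&=\eps^s\norm{p}_\gamma+O(\eps^{s+1}),
\label{eq:cmp-w}\\
H^{-1}\bigl(\nu_\eps(F_\eps)-\nu'_\eps(F_\eps)\bigr)&=\eps^sv+O(\eps^{s+1}),
\label{eq:cmp-f}\\
p&=\ip{v}{\Sigma^{-1}y}+\sum_{|a|\ge2,\ s(a,l)=s}(\kappa_{a,l}-\kappa'_{a,l})\He_a.
\label{eq:cmp-p}
\end{align}
Moreover, $\norm{p}_\gamma\ge\norm v$, with equality if the sum in \eqref{eq:cmp-p} vanishes.
\end{lemma}

\begin{proof}
Subtracting the two expansions \eqref{eq:regular} gives \eqref{eq:cmp-w}. It also gives \eqref{eq:cmp-f}, because $F_\eps$ is $L$-Lipschitz and $F_\eps(y)=Hy+O(\eps\norm y^2)$.

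The hypothesis implies $Q_r=Q'_r$ for $r<s$, so $p=Q_s-Q'_s\in\cP_{s+2}$. Hence $p=\sum_a w_a\He_a$, summed over $|a|\le s+2$ with $|a|\equiv s\pmod 2$. Since $\gamma(\He_ae^{\ip ty})=t^ae^{t^\top\Sigma t/2}$, the two logarithmic generating functions differ by $\eps^s\sum_aw_at^a+O(\eps^{s+1})$. This identifies $w_a$ for $|a|\ge2$. The same formula gives $w_0=\gamma(p)=0$ and $w_{e_i}=v_i$. As $\He_{e_i}=(\Sigma^{-1}y)_i$, we obtain \eqref{eq:cmp-p}.

Linear test functions give $\norm p_\gamma\ge\norm v$. If $p=\ip v{\Sigma^{-1}y}$, then $\gamma(ph)=\ip{v}{\gamma(\nabla h)}$, which gives the reverse inequality.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:target}}
Let $p_s$ denote the polynomials of $\Law(Y_\alpha)$. In Steps 1--3 we apply Lemma~\ref{lem:compare} with $\nu'_\eps=\gamma$.

\paragraph{Step 1: identify the type.}
If $p_s=0$ for every $s\ge1$, the noise has infinite order. Otherwise, let $q\ge1$ be the least index with $p_q\ne0$. By \eqref{eq:cmp-w}, the noise has type $(q,\norm{p_q}_\gamma)$.

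\paragraph{Step 2: apply the balance identity.}
Taylor's formula gives the asymptotic expansion
\[
-H^{-1}\gamma(F_\eps)\sim-\sum_{j\ge1}\eps^{2j-1}\frac{H^{-1}\Delta_\Sigma^jF(0)}{2^jj!}=:\sum_{s\ge1}\eps^sv_s.
\]
The vectors $v_s$ depend only on $f$ and $S$. They vanish for $s<q_\star$, and $\norm{v_{q_\star}}=c_\star$ if $q_\star<\infty$. By \eqref{eq:balance}, $\E F_\eps(Y_\alpha)=0$. Thus \eqref{eq:cmp-f} shows that
\begin{equation}
p_1=\dots=p_{s-1}=0
\quad\Longrightarrow\quad
\gamma(yp_s)=v_s.
\label{eq:forced}
\end{equation}
If $q_\star<\infty$ and the order is not less than $q_\star$, it follows that $\norm{p_{q_\star}}_\gamma\ge c_\star>0$. This proves Theorem~\ref{thm:main}(a).

\paragraph{Step 3: realize each allowed type.}
Let $(q,c)$ satisfy \eqref{eq:allowed}, so that $c\ge\norm{v_q}$, and let $a_0=(q+2)e_1$. The function
\[
w\longmapsto\bigl\lVert\ip{v_q}{\Sigma^{-1}y}+w\He_{a_0}\bigr\rVert_\gamma
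\]
is continuous, equals $\norm{v_q}$ at zero, and tends to infinity. Choose $w$ at which it equals $c$. Apply Proposition~\ref{prop:realize} with $K=q$, with $\kappa_{a_0,0}=w$, and with all other entries equal to those of $\kappa^\circ$. By \eqref{eq:cmp-p}, \eqref{eq:forced} and induction, $p_s=0$ for $1\le s<q$, and $p_q=\ip{v_q}{\Sigma^{-1}y}+w\He_{a_0}$. The noise has type $(q,c)$, which proves Theorem~\ref{thm:main}(b).

\paragraph{Step 4: expand a Laplace family.}
Let $\nu'_\eps$ be the image of $\nu_\alpha$ under $x\mapsto x/\eps$, and normalize $U(0,0)=0$. The density of $\nu'_\eps$ is proportional to $\exp(-U(\eps y,\eps^2)/\eps^2)$ on $\eps^{-1}\mathsf B$, and this function is at most $Ce^{-\norm y^2/C}$. A Taylor monomial $x^a\alpha^l$ of $U$ contributes $\eps^{s}y^a$ to the exponent, where $s=|a|-2+2l$ and $y^a\in\cP_{s+2}$. The terms with $s\le0$ add up to $-\frac12y^\top\Sigma^{-1}y$ plus a constant. Apply Taylor's formula on $\norm y\le\eps^{-1/4}$ and the Gaussian bound elsewhere. This expands the density to any order in $L^1$ with any polynomial weight. The normalizing constant expands in even powers of $\eps$, so it only adds constants to the $Q_s$ with $s$ even. Hence $(\nu'_\eps)$ is regular.

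\paragraph{Step 5: compare with the target.}
Apply Lemma~\ref{lem:compare} to $\nu_\eps=\Law(Y_\alpha)$ and this $\nu'_\eps$. If $p_r=p'_r$ for all $r<s$, then \eqref{eq:balance} and rescaling give
\[
\Wone(\Law(X_\alpha),\nu_\alpha)=\eps^{s+1}\norm p_\gamma+O(\eps^{s+2}),
\qquad
\beta_\alpha=\eps^{s+1}\norm v+O(\eps^{s+2}).
\]
If the expansions agree through order $2K$, both quantities are $O(\alpha^K)$ and both assertions hold. Otherwise take $s\le2K$ to be the first order at which they differ. Then $\norm p_\gamma>0$ and $\norm p_\gamma\ge\norm v$, which proves the lower bound. For the upper bound, use Proposition~\ref{prop:realize} to match the cumulant coefficients of $(\nu'_\eps)$ on $\cI_{2K}$. The sum in \eqref{eq:cmp-p} then vanishes, so $\norm p_\gamma=\norm v$. This proves Theorem~\ref{thm:target}. \qed

\clearpage
\appendix

\section{Connections with earlier results}
\label{app:related}
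The lower bounds of \citet[Theorem~2]{Seo2026} and \citet{HaqueEtAl2026} exhibit linear instances with error of order $\sqrt\alpha$. They establish the worst-case sharpness of the rates in \citet{Seo2026} and \citet{ZhangXie2026}. Faster rates are known in special cases. For example, \citet{LiWu2026} record an $O(\alpha)$ error for a cosine test in a scalar linear model with Rademacher noise. Theorem~\ref{thm:main} instead fixes an arbitrary objective and finds all the exponents and constants that the noise class can produce. When $q_\star=1$, the number $c_\star$ is the norm of the familiar first-order curvature bias \citep{DieuleveutDurmusBach2020,HuoEtAl2024}. The new assertion in that case is that all the rest of the leading error can be removed while the marginal stays fixed.

The method of \citet{LeimkuhlerMatthews2013} is the closest precedent for improving an invariant law through correlated increments. It uses one noise for all potentials and gains one order. Our noise is tailored to the objective and reaches any order allowed by \eqref{eq:balance}. In contrast with \citet{AbdulleEtAl2014}, the drift is left unchanged.

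Proposition~\ref{prop:regular} is a tool of a standard kind. Compare the expansions of \citet{TalayTubaro1990} and \citet{DebusscheFaou2012} for invariant measures, and of \citet{FernandoLiverani2018} for dependent sums. We prove it because we need the bound on the degree of $Q_s$. The proof takes from \citet{Seo2026} the use of two Poisson correctors and the idea of passing from a smooth, nearly invariant law to the invariant law by contraction. Preserving marginals by tilting with products of centered functions goes back to \citet{Sarmanov1966}. \citet{LiuAustern2022} construct a single random variable with prescribed small cumulants; Proposition~\ref{prop:realize} solves a related problem for the output of a nonlinear recursion. Bounding the multiplicity of a zero near the boundary of a disc, as in Appendix~\ref{app:quadratic}, is a classical use of Jensen's formula; see \citet{BorweinEtAl1999} for results of this kind.

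\section{Reader's guide to the construction}
\label{app:guide}
This section is informal and is not used in the proofs. Group the steps into segments of length $n$, and let $\delta^2=n\alpha$ be the stepsize per segment. If $B_k$ is the partial sum of the noise divided by $\sqrt n$, then \eqref{eq:scaled} reads
\[
Y_k=Y_0+\delta B_k-\frac{\delta^2}{n}\sum_{i<k}\Bigl[HY_i+\frac{\delta}{\sqrt n}F_2(Y_i)+\frac{\delta^2}{n}F_3(Y_i)+\cdots\Bigr].
\]
For large $n$, this is close to an Ornstein--Uhlenbeck process, whose invariant law is exactly $\gamma$. A desired correction $\kappa_{a,l}\eps^s$ becomes $n^{-s/2}\kappa_{a,l}\delta^s$. So it is enough to produce all \emph{small} perturbations of the cumulant coefficients in the limit.

A joint cumulant of order $|a|$ between two segments contributes $\delta^{|a|}$ to the corresponding cumulant of the iterate. About $\delta^{-2}$ past segments matter, so the total is of size $\delta^{|a|-2}$. This moves $\kappa_{a,0}$. Taking an $l$th finite difference in the distance between the two segments multiplies the effect by a factor of size $\delta^{2l}$. This moves $\kappa_{a,l}$ and, to first order in the tilt, leaves $\kappa_{a,0},\dots,\kappa_{a,l-1}$ unchanged.

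\section{Proof of the stationary expansion}
\label{app:expansion}
This appendix proves Proposition~\ref{prop:regular}. We use two facts from \citet[Theorem~1 and Appendix~E]{Seo2026}, valid for small $\alpha$ under our assumptions.
\begin{enumerate}
\item[(S1)] The kernel $P_\alpha$ of $(Y_k,Z_k)$ has a unique invariant law $\varpi$. It is obtained by running \eqref{eq:scaled} from the infinite past of the stationary chain, and it is supported in $\{\norm y\le b/(m\eps)\}$.
\item[(S2)] Copies started from $(y,z)$ and $(y',z')$ can be coupled so that, for all $k\ge0$,
\[
\E\norm{Y_k-Y'_k}\le(1-m\alpha)^k(\norm{y-y'}+C\eps).
\]
\end{enumerate}

\subsection{The forward operator}
For $g\in L^1(\pi)$, let $P^*g$ be the density of the measure $(g\pi)P$ with respect to $\pi$. Then $P^*$ is a contraction of $L^1(\pi)$ that preserves constants and integrals. If $\pi(g)=0$, then \eqref{eq:noise} gives $\norm{P^{*k}g}_1\le2C_Z\rho^k\norm g_1$. Thus $I-P^*$ is invertible on centered functions.

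For $\alpha L<1$, the update $y\mapsto y-\eps F(\eps y)+\eps\xi(z)$ is a $C^1$ diffeomorphism of $\R^d$. Let $\phi(\cdot,z)$ be its inverse. One step changes a signed density $\varrho(y,z)$, taken with respect to $\mathrm dy\,\pi(\mathrm dz)$, by
\[
\cK\varrho=P^*\bigl[\varrho(\phi,z)\det\nabla_y\phi\bigr]-\varrho.
\]
We can write
\begin{equation}
\phi(y,z)=y+\eps D(\eps y,\eps^2,\xi(z)),
\qquad\text{where}\quad
D(x,\alpha,\zeta)=F\bigl(x+\alpha D(x,\alpha,\zeta)\bigr)-\zeta.
\label{eq:D}
\end{equation}
By the implicit function theorem, there is $r_1>0$ such that $D$ is smooth, with bounded derivatives of each order, for $\norm x,|\alpha|\le r_1$ and $\norm\zeta\le b$. Its Taylor coefficients in $(x,\alpha)$ are polynomials in $\zeta$.

Let $\mathcal D$ be the space of finite sums $\gamma(y)\sum_ay^ag_a(z)$ with $g_a\in L^1(\pi)$. Taylor expansion in $\eps$ at fixed $y$ defines linear maps $\cK_s:\mathcal D\to\mathcal D$. Since $\phi=y-\eps\xi+\eps^2Hy+O(\eps^3)$, the first three are
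\begin{equation}
\cK_0=P^*-I,
\qquad
\cK_1\varrho=-P^*\ip{\xi}{\nabla\varrho},
\qquad
\cK_2\varrho=P^*\bigl[\operatorname{div}(\varrho Hy)+\tfrac12\xi^\top(\nabla^2\varrho)\xi\bigr].
\label{eq:K012}
\end{equation}
For each $\varrho\in\mathcal D$ and each $N$,
\begin{equation}
\iint(1+\norm y)\Bigl|\cK\varrho-\sum_{s\le N}\eps^s\cK_s\varrho\Bigr|\dd y\dd\pi=O(\eps^{N+1}).
\label{eq:K-remainder}
\end{equation}
To see this, take $\varrho=\gamma(y)y^ag(z)$ and recall that $P^*$ is a contraction. On $\norm y\le r_1/\eps$, \eqref{eq:D} gives $\norm{\phi-y}\le1$ for all parameter values in $[0,\eps]$. The derivative of order $N+1$ of $\gamma(\phi)\phi^a\det\nabla_y\phi$ in this parameter is therefore at most $Ce^{-\norm y^2/C}$, uniformly in $z$, and Taylor's theorem applies. On $\norm y>r_1/\eps$, every term has exponentially small weighted mass. For the transported density, this holds because the update sends $y$ to a point of norm at most $\norm y+b\eps$.

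One step preserves total mass, so \eqref{eq:K-remainder} also gives
\begin{equation}
\iint\cK_s\varrho\dd y\dd\pi=0,
\qquad s\ge0,\quad\varrho\in\mathcal D.
\label{eq:mass}
\end{equation}

\subsection{A formal invariant density}
In this subsection, $\cK=\sum_s\eps^s\cK_s$ acts on formal power series in $\eps$ with coefficients in $\mathcal D$.

\emph{Step 1: introduce the correctors.}
Define, in $L^1(\pi)$,
\[
\chi_1=-\sum_{k\ge1}P^{*k}\xi,
\qquad
\Gamma=\tfrac12\xi\xi^\top-\xi\chi_1^\top,
\qquad
\chi_2=\sum_{k\ge1}P^{*k}(\Gamma-\pi(\Gamma)).
\]
Both $\chi_1$ and $\chi_2$ are centered. Since $\pi(\xi(P^{*k}\xi)^\top)=\E[\xi(Z_k)\xi(Z_0)^\top]$, the symmetric part of $\pi(\Gamma)$ is $\Sigma_M/2$. For a series $g$ that does not depend on $z$, put
\[
\cU g=g+\eps\ip{\chi_1}{\nabla g}+\eps^2\frobip{\chi_2}{\nabla^2g}.
\]
We have $(P^*-I)\chi_1=P^*\xi$ and $(P^*-I)\chi_2=\pi(\Gamma)-P^*\Gamma$. Substitution in \eqref{eq:K012} yields
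\begin{equation}
\cK\cU g=\eps^2\mathsf L^*g+O(\eps^3),
\qquad
\mathsf L^*g=\operatorname{div}(gHy)+\tfrac12\frobip{\Sigma_M}{\nabla^2g}.
\label{eq:lift}
\end{equation}
Equation \eqref{eq:lyapunov} gives $\mathsf L^*\gamma=0$ and
\[
\gamma^{-1}\mathsf L^*(\gamma Q)=\tfrac12\frobip{\Sigma_M}{\nabla^2Q}-\ip{\Sigma H\Sigma^{-1}y}{\nabla Q}.
\]
This operator preserves $\cP_s$. It sends $(\Sigma^{-1}y)^a$ to $-\ip a\lambda(\Sigma^{-1}y)^a$ plus terms of lower degree, so its kernel consists of constants. Its values have $\gamma$-mean zero. By counting dimensions, its range on $\cP_s$ is exactly $\{R\in\cP_s:\gamma(R)=0\}$.

\emph{Step 2: control the degrees.}
Call a series $\sum_s\eps^su_s(y,z)$ \emph{graded} if each $u_s$ belongs to $\cP_s$, with coefficients in $L^1(\pi)$. Equivalently, it is a formal power series in $x=\eps y$ and $\alpha=\eps^2$. Let $V=\log\gamma+\sum_{s\ge1}\eps^sQ_s$ with $Q_s\in\cP_{s+2}$. Then $\tilde V=\alpha V$ is graded, and $\nabla_x\tilde V(0,0)=0$. For graded $u$, \eqref{eq:D} gives
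\begin{equation}
e^{-V}\cK(e^Vu)
=P^*\Bigl[\exp\Bigl(\frac{\tilde V(x+\alpha D,\alpha)-\tilde V(x,\alpha)}{\alpha}\Bigr)\det(I+\alpha\nabla_xD)\,u(x+\alpha D,\alpha,z)\Bigr]-u.
\label{eq:graded}
\end{equation}
The quotient in the exponent is a power series in $(x,\alpha)$ without constant term, and its coefficients are bounded functions of $z$. Hence the left side of \eqref{eq:graded} is graded.

\emph{Step 3: solve order by order.}
We construct $Q_r\in\cP_{r+2}$, and $w_r\in\cP_r$ with centered coefficients in $L^1(\pi)$, so that for each $s\ge3$,
\begin{equation}
\varrho=\cU e^V+e^V\sum_{r=3}^{s-1}\eps^rw_r,
\qquad
V=\log\gamma+\sum_{r=1}^{s-3}\eps^rQ_r
\label{eq:ansatz}
\end{equation}
satisfies $\cK\varrho=O(\eps^s)$. For $s=3$, this is \eqref{eq:lift} with $g=\gamma$.

Suppose it holds for $s$, and write $\cK\varrho=\eps^s\gamma R+O(\eps^{s+1})$. The series $e^{-V}\varrho$ is graded because $\eps\nabla_yV$ and $\eps^2\nabla_y^2V$ are graded. Step~2 therefore gives $R\in\cP_s$, with coefficients in $L^1(\pi)$. Let $\bar R(y)=\pi(R(y,\cdot))$. By \eqref{eq:mass}, $\gamma(\bar R)=0$. Choose $Q_{s-2}\in\cP_s$ and a centered $w_s$ with
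\[
\mathsf L^*(\gamma Q_{s-2})=-\gamma\bar R,
\qquad
(I-P^*)w_s=R-\bar R.
\]
Adding these terms to \eqref{eq:ansatz} changes $\varrho$ by $\eps^{s-2}\cU g+\eps^s\gamma w_s+O(\eps^{s+1})$, where $g=\gamma Q_{s-2}+O(\eps)$ does not depend on $z$. By \eqref{eq:lift}, the change in $\cK\varrho$ is
\[
-\eps^s\gamma\bar R-\eps^s\gamma(R-\bar R)+O(\eps^{s+1}).
\]
This completes the induction. For even $s$, we choose the free constant in $Q_{s-2}$ so that $\gamma(p_{s-2})=0$. For odd $s$, this holds by parity.

In the limit we obtain a series $\varrho=\sum_s\eps^s\varrho_s=e^Vu$ such that
\begin{equation}
\cK\varrho=0,
\qquad
\pi(\varrho_s(y,\cdot))=\gamma(y)p_s(y),
\qquad
u\text{ is graded with constant term }1.
\label{eq:formal}
\end{equation}

\subsection{Transfer to the invariant law}
Let $\sigma_N$ be the signed measure with density $\sum_{s\le N}\eps^s\varrho_s$. It has total mass one. By \eqref{eq:K-remainder} and \eqref{eq:formal},
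\[
\int(1+\norm y)\dd|\sigma_NP_\alpha-\sigma_N|=O(\eps^{N+1}).
\]
For a $1$-Lipschitz function $h$ of $y$, put $h_k=P_\alpha^kh-\varpi(h)$. Facts (S1) and (S2) give $|h_k(y,z)|\le C\eps^{-1}(1+\norm y)(1-m\eps^2)^k$. Thus $\sigma_N(h_k)\to0$, and telescoping gives
\[
|\sigma_N(h)-\varpi(h)|
\le\sum_{k\ge0}|(\sigma_N-\sigma_NP_\alpha)(h_k)|
=O(\eps^{N-2}).
\]
With $N=K+3$, this proves \eqref{eq:regular} uniformly over $1$-Lipschitz $h$.

If $h$ is a polynomial, compose it with the projection onto the ball in (S1). This leaves $\varpi(h)$ unchanged and changes each $\gamma(p_sh)$ by an exponentially small amount. The new function has Lipschitz constant $O(\eps^{-\deg h})$. The Lipschitz case with $K+\deg h$ in place of $K$ finishes the proof. \qed

\section{Construction of noise with prescribed cumulants}
\label{app:construction}
This appendix proves Proposition~\ref{prop:realize}. Fix $K$, and write $\cI=\cI_K$ and $J=2K+4$.

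\subsection{Tilted words}
Let $G\sim\cN(0,S)$. For a continuous, compactly supported $\psi$, the function $\hat\psi(v)=\E\psi(G+Sv)$ extends to an entire function of $v$. Its Taylor coefficients are integrals of $\psi$ against derivatives of a Gaussian density. These derivatives are linearly independent, so finitely many coefficients can be prescribed freely. For $1\le|a|\le K+1$, choose such a $\psi_a$ with
\begin{equation}
\hat\psi_a(v)=v^a+O(\norm v^{K+3}).
\label{eq:psi}
\end{equation}
In particular, $\E\psi_a(G)=0$. For $(a,l)\in\cI$, let $\iota=\iota(a)$ be the first index with $a_\iota\ge1$, and define
\begin{equation}
\Phi_{a,l}(g_1,\dots,g_J)
=\psi_{a-e_\iota}(g_{J-1})\sum_{i=0}^l(-1)^i\binom li\psi_{e_\iota}(g_{J-3-2i}).
\label{eq:Phi}
\end{equation}
Each term involves two distinct odd indices in $\{1,\dots,J\}$.

Let $G^n$ be the sum of $n$ independent $\mu$-distributed vectors, divided by $\sqrt n$. Define $\Phi^n_{a,l}$ by \eqref{eq:Phi} with each $\psi$ replaced by $\psi-\E\psi(G^n)$. These functions are uniformly bounded, and $\Phi^n\to\Phi$ uniformly by the central limit theorem. Choose $r_0>0$ so that $|\ip\theta{\Phi^n}|\le1/2$ for all $n$ and all $\theta\in\R^{\cI}$ with $\norm\theta\le r_0$. We consider only such $\theta$.

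A \emph{word} $(\xi_0,\dots,\xi_{T-1})$ is generated as follows. Its length $T$ is $Jn$ or $Jn+1$, with equal probabilities. Given $T$, its density with respect to $\mu^{\otimes T}$ is
\begin{equation}
1+\ip{\theta}{\Phi^n(G_1,\dots,G_J)},
\qquad
G_i=n^{-1/2}\sum_{k=(i-1)n}^{in-1}\xi_k.
\label{eq:tilt}
\end{equation}
The positions summed in $G_i$ form the $i$th \emph{segment}. Our noise is a concatenation of independent words. Its state is a word with letters in the support of $\mu$, together with a position in that word, and $\xi$ reads the current letter. The position advances by one at each step. After the last letter, a fresh word starts.

\begin{lemma}[Properties of the noise]
\label{lem:noise}
This chain satisfies \eqref{eq:noise}, and it is finite if $\mu$ has finite support. At stationarity, any $n$ consecutive noise values have law $\mu^{\otimes n}$.
\end{lemma}

\begin{proof}
The state space is a finite union of compact sets, $\xi$ is bounded, and finiteness is clear. The invariant law draws a length-biased word and a uniform position in it. From any state, the next word starts within $Jn+1$ steps. Every integer at least $Jn(Jn+1)$ is a sum of terms equal to $Jn$ or $Jn+1$. Hence a fresh word starts at time $(Jn+1)^2$ with probability bounded below, uniformly in the initial state. This is Doeblin's condition, and it gives uniform ergodicity.

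Condition on the times at which words start. The words are then independent, with densities \eqref{eq:tilt}. A window of $n$ consecutive times meets at most one odd segment of each word. Thus every term of $\Phi^n$ has a centered factor on a segment that the window misses. Integrating out the letters outside the window removes all these terms and leaves $\mu^{\otimes n}$.

In particular, each letter is conditionally centered, and letters in different words are conditionally uncorrelated. Therefore
\[
\Sigma_M=\frac1{\E T}\,\E\Bigl[\Bigl(\sum_{k<T}\xi_k\Bigr)\Bigl(\sum_{k<T}\xi_k\Bigr)^{\!\top}\Bigr]\succeq\frac S2,
\]
since the density \eqref{eq:tilt} is at least $1/2$.
\end{proof}

Let $\kappa_{a,l}(n,\theta)$ be the cumulant coefficients of $\Law(Y_\alpha)$ for this noise, and put
\begin{equation}
\Psi_n(\theta)=\bigl(n^{-s(a,l)/2}\,\kappa_{a,l}(n,\theta)\bigr)_{(a,l)\in\cI}.
\label{eq:Psi}
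\end{equation}
These are the cumulant coefficients when the expansion parameter is $\delta=\eps\sqrt n$.

\subsection{The limit of long segments}
Let $B$ be a continuous process on $[0,J]$ whose law has density $1+\ip\theta{\Phi(G_1,\dots,G_J)}$ with respect to Brownian motion of covariance $S$. Here $G_i=B(i)-B(i-1)$. For $u\ge0$, set
\[
\eta(B,u)=\delta\int_0^{u\wedge J}e^{-\delta^2(u-u')H}\dd B(u'),
\]
where the integral is defined pathwise by integration by parts. With independent copies $B^0,B^1,\dots$ and an independent variable $\upsilon$ uniform on $[0,J]$, define
\[
Y^\infty=\sum_{i\ge0}\eta(B^i,\upsilon+iJ).
\]
On each single segment the increments of $B$ have the Brownian law, so $\E\eta(B,u)=0$. Also, the $L^p$ norm of $\eta(B,u)$ is at most $C_p\delta e^{-m\delta^2u}$ for $\delta\le1$. By the Marcinkiewicz--Zygmund inequality, every moment of the series is bounded uniformly in $\delta\le1$ and in the value of $\upsilon$.

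\begin{lemma}[Convergence of the coefficients]
\label{lem:limit}
The moments of $Y^\infty$ have asymptotic expansions in $\delta$. Let $\Psi_\infty(\theta)_{a,l}$ be the coefficient of $t^a\delta^{s(a,l)}$ in $\log\E e^{\ip t{Y^\infty}}$. Each $\Psi_n$ is continuous, and $\Psi_n\to\Psi_\infty$ uniformly on $\{\norm\theta\le r_0\}$.
\end{lemma}

\begin{proof}
We express the coefficients, for each fixed $n\le\infty$, through finitely many one-word expectations. We then let $n\to\infty$ in those expectations. No remainder estimate needs to be uniform in $n$.

\emph{Step 1: decompose at the start of a word.}
For finite $n$, run \eqref{eq:scaled} along one word from $y_0=y$, obtaining $y_1,\dots,y_T$. For a polynomial $g$, put
\[
\cA_ng(y)=\E g(y_T)-g(y),
\qquad
\cB_ng(y)=\frac1{\E T}\,\E\sum_{k<T}g(y_k).
\]
Let $\omega$ be the stationary law of $Y_0$ conditioned on a word starting at time zero. This event has probability $1/\E T$, and given the event, the new word is independent of $Y_0$. Decomposing according to the time since the start of the current word, or of the word just completed, gives
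\begin{equation}
\E g(Y_\alpha)=\omega(\cB_ng),
\qquad
\omega(\cA_ng)=0.
\label{eq:cycle}
\end{equation}
Since $\omega\le(\E T)\Law(Y_\alpha)$, Proposition~\ref{prop:regular} bounds each moment of $\omega$ as $\delta\downarrow0$.

For $n=\infty$, let $y(u)=e^{-\delta^2uH}y+\eta(B,u)$ for $u\in[0,J]$, and put
\[
\cA_\infty g(y)=\E g(y(J))-g(y),
\qquad
\cB_\infty g(y)=\frac1J\int_0^J\E g(y(u))\dd u.
\]
Then \eqref{eq:cycle} holds for $Y^\infty$, with $\omega$ the law of $\sum_{i\ge1}\eta(B^i,iJ)$. The moments of this law are bounded as shown above.

\emph{Step 2: derive a finite recursion.}
Fix $n\le\infty$. Since $F$ is smooth near zero and globally Lipschitz, it differs from its Taylor polynomial of degree $N$ by $O(\norm x^{N+1})$ on all of $\R^d$. Hence $\cA_ng$ and $\cB_ng$ have expansions $\sum_s\delta^s\cA_{n,s}g$ and $\sum_s\delta^s\cB_{n,s}g$ with polynomial coefficients. The remainder after order $N$ is at most $\delta^{N+1}$ times a polynomial in $\norm y$.

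For finite $n$, write $B_k=n^{-1/2}\sum_{i<k}\xi_i$. Then $y_T=y+\delta B_T-\delta^2(T/n)Hy+O(\delta^3)$ and $\E B_T=0$. It follows that $\cA_{n,0}=\cA_{n,1}=0$ and
\[
\cA_{n,2}g=-\frac{\E T}{n}\ip{Hy}{\nabla g}+\frac12\frobip{\E[B_TB_T^\top]}{\nabla^2g}.
\]
For $n=\infty$, the same holds with $J$ and $B(J)$ in place of $T/n$ and $B_T$. This operator sends $y^a$ to $-(\E T/n)\ip a\lambda y^a$ plus terms of lower degree. So every polynomial has a unique decomposition
\[
g=\omega_0(g)+\cA_{n,2}R_ng,
\]
where $\omega_0(g)$ is a number and $R_ng$ is a polynomial of degree at most $\deg g$ vanishing at zero. Integrate against $\omega$ and use $\omega(\cA_nR_ng)=0$. This gives
\[
\omega(g)=\omega_0(g)-\sum_{r=1}^N\delta^r\omega(\cA_{n,r+2}R_ng)+O(\delta^{N+1}).
\]
By induction on $N$, we obtain $\omega(g)\sim\sum_s\delta^s\omega_s(g)$, where
\begin{equation}
\omega_s(g)=-\sum_{r=1}^s\omega_{s-r}(\cA_{n,r+2}R_ng),
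\qquad s\ge1.
\label{eq:recursion}
\end{equation}
By \eqref{eq:cycle}, the stationary expectation of $g$ has an expansion whose $\delta^s$ coefficient is $\sum_{r\le s}\omega_{s-r}(\cB_{n,r}g)$.

\emph{Step 3: pass to the limit within one word.}
As power series in $\delta$, the two trajectories solve
\begin{align*}
y_k&=y+\delta B_k-\frac{\delta^2}n\sum_{i<k}\Bigl[Hy_i+\sum_{j\ge2}\Bigl(\frac\delta{\sqrt n}\Bigr)^{j-1}F_j(y_i)\Bigr],\\
y(u)&=y+\delta B(u)-\delta^2\int_0^uHy(u')\dd u'.
\end{align*}
Induction on $s$ in these equations gives two facts. First, the $\delta^s$ coefficient of $y_k$ is a polynomial in $y$ of degree at most $s+1$. Its coefficients are bounded by $C_s(1+\max_i\norm{B_i})^s$, uniformly in $n$ and $k\le T$. Second, suppose $\max_{k\le T}\norm{B_k-B((k/n)\wedge J)}\to0$ for a continuous path $B$. Then these coefficients converge, uniformly in $k$, to those of $y((k/n)\wedge J)$. Indeed, the sums become Riemann integrals, and each nonlinear term carries a factor $n^{-1/2}$.

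Under the product law of the letters, Donsker's theorem and the Skorokhod representation give such convergence almost surely, with $B$ Brownian, for either choice of $T$. By the inequalities of Doob and Hoeffding, $\max_i\norm{B_i}$ is bounded in every $L^p$, uniformly in $n$. The densities \eqref{eq:tilt} are bounded and converge to the tilted Brownian density. Uniform integrability now yields
\[
\cA_{n,s}g\to\cA_{\infty,s}g,
\qquad
\cB_{n,s}g\to\cB_{\infty,s}g,
\]
coefficient by coefficient. These coefficients are affine in $\theta$, so the convergence is uniform in $\theta$.

The operators $\cA_{n,s}$ and $\cB_{n,s}$ raise degrees by at most $s$. By Step~2, each entry of $\Psi_n(\theta)$ is therefore a fixed polynomial in $n/\E T$ and finitely many of these coefficients. The same polynomial gives $\Psi_\infty(\theta)$, with $1/J$ in place of $n/\E T$. This proves the lemma.
\end{proof}

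\subsection{The Jacobian in the limit}
\begin{lemma}[Triangular response]
\label{lem:jacobian}
The map $\Psi_\infty$ is polynomial, $\Psi_\infty(0)=\kappa^\circ$, and its Jacobian at zero is invertible.
\end{lemma}

\begin{proof}
Under the Brownian law, the covariance between $G_i$ and $\ip t{\eta(B,u)}$ is $Sv_i(u)$, where
\[
v_i(u)=\delta\int_{[i-1,i]\cap[0,u]}e^{-\delta^2(u-u')H}\,t\dd u'.
\]
Exponential tilting by $\ip t{\eta(B,u)}$ shifts each $G_i$ by $Sv_i(u)$ and preserves their independence. Hence $\E e^{\ip t{\eta(B,u)}}$ equals its Brownian value multiplied by $1+\ip\theta{\Xi(u)}$, where
\[
\Xi_{a,l}(u)=\hat\psi_{a-e_\iota}(v_{J-1}(u))\sum_{i=0}^l(-1)^i\binom li\hat\psi_{e_\iota}(v_{J-3-2i}(u)).
\]
The Brownian values for the successive words multiply to $e^{t^\top\Sigma t/2}$, because $\Sigma=\int_0^\infty e^{-uH}Se^{-uH}\dd u$. Thus
\begin{equation}
\log\E e^{\ip t{Y^\infty}}
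=\frac12t^\top\Sigma t+\log\Bigl(\frac1J\int_0^J\prod_{i\ge0}\bigl(1+\ip\theta{\Xi(u+iJ)}\bigr)\dd u\Bigr).
\label{eq:mgf}
\end{equation}
For fixed $\delta$, $\Xi(u)$ decays exponentially in $u$, locally uniformly in complex $t$, so the product can be expanded in powers of $t$. Setting $\theta=0$ gives $\Psi_\infty(0)=\kappa^\circ$.

Since $\Xi=O(\norm t^2)$, the coefficient of $t^a$ in \eqref{eq:mgf} is a polynomial in $\theta$ of degree at most $|a|/2$. The coefficients of a polynomial of bounded degree are fixed linear combinations of finitely many of its values on the ball. It follows that $\Psi_\infty$ is polynomial, and that differentiation in $\theta$ commutes with expansion in $\delta$. The derivative of \eqref{eq:mgf} in $\theta_{a,l}$ at zero is $J^{-1}\int_0^\infty\Xi_{a,l}(u)\dd u$.

We compute this integral modulo terms of degree greater than $K+2$ in $t$. By \eqref{eq:psi}, each $\hat\psi$ may be replaced by its monomial. The integrand vanishes for $u\le J-2$, where $v_{J-1}(u)=0$. For $u=J-2+\sigma$ with $\sigma>0$,
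\[
(v_{J-1})_j=\delta t_j\int_{(\sigma-1)_+}^\sigma e^{-\delta^2\lambda_jw}\dd w,
\qquad
(v_{J-3-2i})_\iota=\delta t_\iota\,e^{-2i\delta^2\lambda_\iota}\int_{\sigma+1}^{\sigma+2}e^{-\delta^2\lambda_\iota w}\dd w.
\]
The binomial sum produces the factor $(1-e^{-2\delta^2\lambda_\iota})^l$. The product of the remaining $|a|$ integrals lies in $[0,1]$ for $\sigma\le1$. For $\sigma\ge1$, it equals $e^{-\delta^2\ip a\lambda\sigma}(1+O(\delta^2))$, uniformly in $\sigma$. Its integral over $\sigma>0$ is thus $(\delta^2\ip a\lambda)^{-1}+O(1)$. We conclude that
\[
\frac1J\int_0^\infty\Xi_{a,l}(u)\dd u
=\frac{(2\lambda_\iota)^l}{J\ip a\lambda}\,t^a\,\delta^{s(a,l)}\bigl(1+O(\delta^2)\bigr),
\]
where the $O(\delta^2)$ term does not depend on $t$.

So the derivative of $(\Psi_\infty)_{a',l'}$ in $\theta_{a,l}$ at zero vanishes if $a'\ne a$ or $l'<l$, and it is positive if $(a',l')=(a,l)$. The Jacobian is triangular with a positive diagonal.
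\end{proof}

\subsection{An exact solution for finite segments}
Let $\kappa$ be as in Proposition~\ref{prop:realize}, and set $\kappa^{(n)}_{a,l}=n^{-s(a,l)/2}\kappa_{a,l}$. Then $\kappa^{(n)}\to\kappa^\circ$. Let $\mathsf J$ be the Jacobian in Lemma~\ref{lem:jacobian}. Choose $r\in(0,r_0]$ such that
\[
\norm{\theta-\mathsf J^{-1}(\Psi_\infty(\theta)-\kappa^\circ)}\le r/2
\qquad\text{whenever }\norm\theta\le r.
\]
By Lemma~\ref{lem:limit}, for all sufficiently large $n\ge n_0$, the continuous map
\[
\theta\longmapsto\theta-\mathsf J^{-1}\bigl(\Psi_n(\theta)-\kappa^{(n)}\bigr)
\]
sends the closed ball of radius $r$ into itself. Fix one such $n$. Brouwer's theorem gives a fixed point $\theta$, at which $\Psi_n(\theta)=\kappa^{(n)}$. By \eqref{eq:Psi}, $\kappa_{a,l}(n,\theta)=\kappa_{a,l}$ for all $(a,l)\in\cI$.

The entries with $s(a,l)=0$ show that the Gaussian limit for this noise has covariance $\Sigma$. By \eqref{eq:lyapunov}, its long-run covariance is $S$. Lemma~\ref{lem:noise} supplies the other required properties. Neither $n$ nor $\theta$ depends on $\alpha$. \qed

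\section{Lower bounds beyond balance}
\label{app:lower}
This appendix proves Theorem~\ref{thm:finite}. Recall that the order of a noise is the least $s\ge1$ with $p_s\ne0$.

\subsection{Quadratic objectives}
\label{app:quadratic}
The idea is to continue a cumulant analytically from small stepsizes to $\alpha=1/\lambda_1$, where the first coordinate of the iterate is a multiple of a single noise value.

Let $\zeta_i$ be the first coordinate of $\xi(Z_{-1-i})$ for a two-sided stationary chain, and let $r=1-\alpha\lambda_1$. The first coordinate of $Y_\alpha$ has the law of $\eps\sum_{i\ge0}r^i\zeta_i$. The variable $\zeta_0$ is bounded, and it is not constant because $\Sigma_M\succ0$. It is therefore not Gaussian. Since Gaussian laws are determined by their moments, $\zeta_0$ has a nonzero cumulant of some least order $j\ge3$. By multilinearity and stationarity, the $j$th cumulant of the first coordinate of $Y_\alpha$ equals
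\begin{equation}
\frac{\eps^j\,\Theta(r)}{1-r^j},
\qquad
\Theta(z)=\sum_{i\in\mathbb N_0^j,\ \min i=0}\cum(\zeta_{i_1},\dots,\zeta_{i_j})\,z^{|i|}.
\label{eq:Theta}
\end{equation}
Note that $\Theta(0)\ne0$ is the $j$th cumulant of $\zeta_0$. Constants below depend only on the law of $\zeta_0$.

If $\min i=0$ and $i\ne0$, the sorted entries of $i$ have a gap $g\ge|i|/j^2$. Split the variables into two groups at this gap. By submultiplicativity, $\sup_z\norm{P^g(z,\cdot)-\pi}_{\mathrm{TV}}\le2^{-\lfloor g/\tau\rfloor}$. So each mixed moment factorizes across the two groups up to an error $C2^{-g/\tau}$. The cumulant is a polynomial in these moments and vanishes when they factorize exactly. Therefore, with $R=2^{1/(j^2\tau)}>1$,
\[
|\cum(\zeta_{i_1},\dots,\zeta_{i_j})|\le CR^{-|i|},
\qquad
|\Theta(z)|\le C(1-|z|/R)^{-j}\quad\text{for }|z|<R.
\]
Thus $\Theta$ is analytic on this disc and is not identically zero. Let $\ell\ge0$ be its order of vanishing at $z=1$.

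To bound $\ell$, put $z(w)=2Rw/(3-w)$ for $|w|<1$. For $w=\varsigma e^{\mathrm i\varphi}$ with $\varsigma<1$,
\[
1-\frac{|z(w)|^2}{R^2}=\frac{9-6\varsigma\cos\varphi-3\varsigma^2}{|3-w|^2}\ge\frac38(1-\varsigma\cos\varphi)>0.
\]
Hence $\Theta(z(w))$ is analytic on the unit disc, and
\[
\log|\Theta(z(w))|\le C+j\log\frac1{1-|\cos\varphi|}.
\]
The right side is integrable in $\varphi$. We have $z(0)=0$ and $z(3/(2R+1))=1$. Jensen's formula, with $\varsigma\uparrow1$, gives
\[
\log|\Theta(0)|+\ell\log\frac{2R+1}{3}\le C.
\]
By concavity, $\log\frac{2R+1}3\ge\frac23\log R$. Thus $\ell\le C\tau$.

The cumulant \eqref{eq:Theta} is asymptotic to a nonzero multiple of $\eps^{j-2+2\ell}$. If $p_1,\dots,p_{j-2+2\ell}$ all vanished, \eqref{eq:regular} would make it $O(\eps^{j-1+2\ell})$, since the $j$th cumulant of a Gaussian is zero. Hence the order is at most $j-2+2\ell\le C\tau$. This proves (a).

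\subsection{Analytic objectives and finite chains}
Suppose a finite-state noise has infinite order. Then every $Q_s$ vanishes, so $V=\log\gamma$ in \eqref{eq:formal} and $\nabla_x\tilde V=-\Sigma^{-1}x$. Set $\alpha=0$ and $x=\Sigma t$ in the power series identity \eqref{eq:graded}. Since $D(x,0,\zeta)=F(x)-\zeta$, we obtain
\[
P^*\bigl[e^{\ip t\xi}u^0\bigr]=e^{\ip t{F(\Sigma t)}}u^0.
\]
Here $u^0$ is a formal power series in $t$ with constant term $1$ and coefficients in the finite-dimensional space $L^1(\pi)$. Multiplying by the adjugate matrix shows that
\[
\det\bigl(e^{\ip t{F(\Sigma t)}}I-P^*e^{\ip t\xi}\bigr)
\]
has zero Taylor series. This function is real-analytic on $\R^d$, so it vanishes everywhere. Hence $e^{\ip t{F(\Sigma t)}}$ is an eigenvalue of an operator of norm at most $e^{b\norm t}$, and
\[
\ip t{F(\Sigma t)}\le b\norm t
\qquad\text{for all }t\in\R^d.
\]
If $\Sigma t=\sigma^2t$, strong convexity makes the left side at least $m\sigma^2\norm t^2$. This is a contradiction for large $t$, and (b) follows.

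\subsection{Independent noise}
If $\Sigma_M$ is a multiple of $H$, then $\Sigma=\sigma^2I$. Replacing $f$ by $\sigma^{-2}f(\sigma\,\cdot)$ and $\xi$ by $\xi/\sigma$, we may assume $\Sigma=I$. Let $G\sim\cN(0,I)$, and let $\Delta$ be the Laplacian.

\emph{Step 1: characterize the order.}
For a polynomial $g$, put $\cA g(y)=\E g(y-\eps F(\eps y)+\eps\xi(Z_0))-g(y)$. By (S1), the stationary iterate is a function of past noise values, so it is independent of the next one. Hence $\E\cA g(Y_\alpha)=0$. The expansion of $\cA g$ starts with $\eps^2\mathsf Lg$, where $\mathsf Lg=-\ip{Hy}{\nabla g}+\frac12\frobip{\Sigma_M}{\nabla^2g}$. If $p_1=\dots=p_{s-1}=0$, then \eqref{eq:regular} gives
\[
\gamma(\cA g)=-\eps^{s+2}\gamma(p_s\mathsf Lg)+O(\eps^{s+3}).
\]
By triangularity, the range of $\mathsf L$ contains every $\gamma$-centered polynomial, including $p_s$. So the order is at least $q$ if and only if $\gamma(\cA g)=O(\eps^{q+2})$ for all polynomials $g$.

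Take $g=e^{\ip ty}$, as a formal series in $t$, and put $x=\eps t$. Let $\Lambda$ be the cumulant generating function of $\xi(Z_0)$. A Gaussian shift gives the formal identity
\[
e^{-\norm t^2/2}e^{-\Lambda(x)}\gamma(\cA g)
=\E e^{-\ip x{F(x+\eps G)}}-e^{-\Lambda(x)}
=\sum_{l\ge0}\frac{\alpha^l}{2^ll!}E_l(x)-e^{-\Lambda(x)},
\]
where $E_l(x)=\Delta_w^l\,e^{-\ip x{F(w)}}\big|_{w=x}$. Therefore the order is at least $q$ exactly when the right side contains no monomial $x^a\alpha^l$ with $|a|+2l\le q+1$.

\emph{Step 2: exclude order five or more.}
Suppose the order is at least $5$. Then $E_1=O(\norm x^5)$ and $E_2=O(\norm x^3)$. Since $\nabla F$ is symmetric, Euler's identity gives $\nabla_w\ip x{F(w)}|_{w=x}=\sum_jjF_j(x)$. The condition on $E_1$ becomes
\[
\ip x{\Delta F(x)}=\Bigl\lVert\sum_jjF_j(x)\Bigr\rVert^2+O(\norm x^5).
\]
Its parts of degree two and four are
\begin{align}
\ip x{\Delta F_3(x)}&=\norm{Hx}^2,
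\label{eq:iid1}\\
\ip x{\Delta F_5(x)}&=4\norm{F_2(x)}^2+6\ip{Hx}{F_3(x)}.
\label{eq:iid2}
\end{align}
A homogeneous quartic $g$ satisfies $\Delta^2g=8\E g(G)$. Thus the vanishing of the quadratic part of $E_2$ reads
\begin{equation}
\ip x{\Delta^2F_5(x)}=4\E\bigl[\ip x{F_2(G)}^2+2\ip x{HG}\ip x{F_3(G)}\bigr].
\label{eq:iid3}
\end{equation}
Let $f_j$ be the part of degree $j$ of $f$, so that $F_j=\nabla f_{j+1}$. Put $A_1=\E\norm{F_2(G)}^2$ and $A_2=\E\ip{HG}{F_3(G)}$. The left sides of \eqref{eq:iid2} and \eqref{eq:iid3} are $4\Delta f_6$ and $2\Delta^2f_6$. Averaging these equations over a standard Gaussian $x$ gives
\[
\tfrac12\Delta^3f_6=4A_1+6A_2,
\qquad
\Delta^3f_6=4A_1+8A_2.
\]
Hence $A_1+A_2=0$. But \eqref{eq:iid1} says that $2\Delta f_4=\norm{Hx}^2$, so $\E\nabla^2f_4(G)=\frac12\nabla^2\Delta f_4=\frac12H^2$. Gaussian integration by parts then gives
\[
A_2=\tr\bigl(H\,\E\nabla^2f_4(G)\bigr)=\tfrac12\tr(H^3)>0.
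\]
As $A_1\ge0$, this is a contradiction.

\emph{Step 3: attain order four.}
Take $f(x)=x^2+\cos x$. Let the noise equal $\pm\sqrt8$ with probability $1/8$ each, and zero otherwise. Then $H=\Sigma=1$, $F(x)=x+x^3/6+O(x^5)$, and $\Lambda(x)=x^2+x^4/6+O(x^6)$. It follows that $E_0-e^{-\Lambda}=O(x^6)$, $E_1=O(x^4)$, and $E_2=O(x^2)$. By Steps 1 and 2, the order is exactly $4$. This proves (c). \qed

\subsection{Interpretation of the lower bounds}
The constant in Theorem~\ref{thm:finite}(a) must depend on the marginal. Take $f(x)=x^2/2$ and the pair chain $Z_k=(\eta_{k-1},\eta_k)$ used by \citet{Seo2026}. Replace the Rademacher variables $\eta_k$ by independent variables with the $N$-point Gauss--Hermite law, $N\ge2$. This law matches the standard Gaussian moments through order $2N-1$, but not at order $2N$. Use the average $\xi(Z_k)=(\eta_{k-1}+\eta_k)/2$ of \citet{LeimkuhlerMatthews2013}. With $r=1-\alpha$,
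\[
Y_\alpha\stackrel{d}{=}\frac\eps2\Bigl(\eta_0+(1+r)\sum_{i\ge0}r^i\eta_{i+1}\Bigr).
\]
Its variance is exactly $1/2=\Sigma$. For $j\ge3$, its $j$th cumulant is that of $\eta_0$ multiplied by $\eps^{j-2}(1/j+o(1))$. The order is therefore $2N-2$, although the mixing time is at most two.

For a quadratic objective, a nearly Gaussian marginal can thus give high order with short memory. Once the marginal is fixed, Theorem~\ref{thm:finite}(a) shows that the mixing time must grow at least linearly with the order. Theorem~\ref{thm:main} shows that long enough memory always suffices, for any objective, up to the limit set by $\E\nabla f(X_\alpha)=0$.

\end{document}
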